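\documentclass[a4paper]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\JG}{J^{\mathrm{noise}}_G}
\newcommand{\JW}{J^{\mathrm{noise}}_{W,N}}
\newcommand{\Dn}{\Delta^{\mathrm{noise}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An elementary proof of the SIS noise index approximation
for piecewise Lipschitz graphons of finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Vizuete, Frasca and Garin studied a linearized SIS epidemic with additive noise
on a graph with $N$ nodes, sampled from a piecewise Lipschitz graphon of finite
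rank. They showed that, if the infection rate scales as $1/N$ and a stability
condition holds, then the graphon eigenvalues approximate the noise index with
high probability. We give a short proof of their theorem, with the same
constants. The proof uses no matrix concentration, no cut norm and no
Wielandt-Hoffman inequality: its only probabilistic tool is the scalar Hoeffding
inequality, applied with a single test vector. For a fixed graphon and fixed
normalized rates satisfying the same assumptions, we also improve the error from
$O((\log N)^{1/4}N^{-1/2})$ to $O(1/N)$. An example attains the latter order.
\end{abstract}

\section{Introduction}

The links of a large network are rarely known one by one, and predictions about
a process that runs on it must then rely on a statistical description. For dense
networks, such a description is provided by \textit{graphons}, which serve both
as limits of graph sequences and as random graph models
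\cite{lovasz2006,lovasz2012}. They have been used, among other things, to
estimate centralities \cite{avella} and to control epidemics \cite{gao}.

This letter concerns the Susceptible-Infected-Susceptible (SIS) model
\cite{lajmanovich}. Vizuete, Frasca and Garin \cite{vfg} measured the
sensitivity of its disease-free state by a \textit{noise index}, the
steady-state mean square per node of the linearized dynamics under white noise.
Their main result \cite[Theorem~1]{vfg} deals with graphs sampled from a
piecewise Lipschitz graphon of finite rank, with infection rate proportional to
$1/N$. Under a stability condition, it bounds the distance between this index
and its graphon counterpart.

The proof in \cite{vfg}, which is the only earlier one that we know, rests on
three results. The first is an operator norm estimate for sampled graphs
\cite[Theorem~1]{avella}, which in turn relies on the matrix concentration bound
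of Chung and Radcliffe \cite{chungradcliffe}. The second is a comparison between
the $L^1$ norm and the cut norm \cite{janson}. The third is the Wielandt-Hoffman
inequality in infinite dimensions \cite{bhatia}. Similar tools appear in later
work on the Laplacian spectrum \cite{laplacian,corrections}.

Our purpose is to prove the full theorem without any of these results. Two
observations make this possible. First, the two spectra need not be matched at
all: after normalization, both lie in the Euclidean unit ball, and this alone
gives a numerator smaller than the one in \cite{vfg}. Second, what remains is an
upper bound on the largest eigenvalue of a non-negative matrix, which can be
certified by one positive vector. Combining such a certificate with scalar
concentration is an idea used by Chung, Lu and Vu for graphs with given expected
degrees \cite{clv1,clv2}. Here we take as test vector the Katz centrality
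\cite{katz} of the matrix of edge probabilities, a standard certificate in the
theory of non-negative matrices \cite{berman}, and the argument then works for
arbitrary edge probabilities. The passage from that matrix to the graphon is the
elementary cell count of \cite{avella}, which we carry out in full.

We first fix the notation and prove two lemmas on sampling (Section~II). We then
apply them to the epidemic, obtaining the stability margin, the approximation
theorem and, as a complement, a bound of order $1/N$ (Section~III). An exactly
solvable example (Section~IV) and some comments (Section~V) close the letter.

\section{Graphons}

Here we recall the setting of \cite{vfg} and prove everything that we need about
sampled graphs.

\subsection{Basic Notions and Norms}

All graphs are simple and have vertex set $\{1,\ldots,N\}$. The adjacency matrix
$A=[a_{ij}]$ has eigenvalues $\lambda_1(A)\ge\cdots\ge\lambda_N(A)$. We write
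$\one$ for the all-ones vector and $\|\cdot\|_2$ for both the Euclidean norm and
the induced matrix norm. Inequalities between vectors are entrywise.

A \textit{kernel} is a bounded symmetric measurable function
$U:[0,1]^2\to\mathbb{R}$, and a \textit{graphon} is a kernel with values in
$[0,1]$. A kernel acts on $L^2[0,1]$ through the compact self-adjoint operator
$$
(T_Uf)(x):=\int_0^1U(x,y)f(y)\,dy ,
$$
whose operator norm is denoted by $\vertiii{T_U}$. Its eigenvalues, counted with
multiplicity, satisfy the standard relations \cite{lovasz2012}
\begin{equation}\label{eq:HS}
\vertiii{T_U}^2\le\sum_i\lambda_i(T_U)^2=\|U\|_{L^2}^2 .
\end{equation}
A graphon $W$ has \textit{rank} $M$ if $T_W$ has exactly $M$ nonzero
eigenvalues.

\subsection{Sampling and Approximation}

\begin{definition}[Sampled graph \cite{avella,vfg}]\label{def:sample}
Given a graphon $W$, let $P=[p_{ij}]$ be the $N\times N$ matrix with
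$p_{ij}=W(i/N,j/N)$. A graph is \textit{sampled from $W$} if each pair of
distinct nodes $i,j$ is joined with probability $p_{ij}$, independently of the
other pairs.
\end{definition}

\begin{definition}[Piecewise Lipschitz graphon \cite{avella,vfg}]\label{def:lip}
A graphon $W$ is \textit{piecewise Lipschitz}, with constants $K$ and $L$, if
there are points $0=\alpha_0<\cdots<\alpha_{K+1}=1$ such that, with
$I_k:=[\alpha_{k-1},\alpha_k)$,
$$
|W(x,y)-W(x',y')|\le L\,(|x-x'|+|y-y'|)
$$
whenever $(x,y)$ and $(x',y')$ lie in the same rectangle $I_k\times I_m$.
\end{definition}

\smallskip
For such a graphon, the size $N$ and the failure probability $\nu$ will be
required to satisfy
\begin{equation}\label{eq:large}
N\ge 2(K+1),\qquad 0<\nu<e^{-1}.
\end{equation}
This covers every $N$ that is ``large enough'' in the sense of
\cite[Definition~3]{vfg}. Indeed, that definition takes $\nu<e^{-1}$, and the
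first of its three conditions is $2/N<\min_k(\alpha_k-\alpha_{k-1})$, where the
minimum is at most $1/(K+1)$. We set $\ell:=\log(2N/\nu)$ and, as in \cite{vfg},
$$
\phi(N):=2\sqrt{\frac{\ell}{N}}+\frac{2\sqrt{L^2-K^2+KN}}{N}.
$$
Note that \eqref{eq:large} gives $\ell>\log(4e)>2$.

We shall use Hoeffding's inequality \cite[Theorem~2]{hoeffding}: if $S$ is a sum
of independent random variables with values in $[0,c_1],\ldots,[0,c_N]$, where
$c_j>0$, then for all $t>0$
\begin{equation}\label{eq:hoeffding}
\Pr[S\ge\mathbb{E}S+t]\le\exp\left(-2t^2/\|c\|_2^2\right).
\end{equation}

\begin{lemma}[Largest eigenvalue]\label{lem:katz}
Let $A$ be the adjacency matrix of a graph sampled from any graphon, and let $P$
be as in Definition~\ref{def:sample}. Then for all $s>0$:
$$
\Pr\left[\lambda_1(A)>\|P\|_2+s\right]\le Ne^{-2s^2/N}.
$$
\end{lemma}
\smallskip
\begin{proof}
Let $r:=\|P\|_2+s$ and define the deterministic vector
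$$
v:=\sum_{k=0}^\infty r^{-k-1}P^k\one .
$$
The series is dominated in norm by a geometric one and $P$ is non-negative, so
that
$$
v>0,\qquad Pv=rv-\one,\qquad \|v\|_2\le\sqrt N/s .
$$
For each fixed $i$, the entry $(Av)_i$ is the sum of the independent variables
$a_{ij}v_j\in[0,v_j]$, and its mean is at most $(Pv)_i=rv_i-1$. By
\eqref{eq:hoeffding} with $t=1$,
$$
\Pr[(Av)_i>rv_i]\le e^{-2/\|v\|_2^2}\le e^{-2s^2/N}.
$$
By a union bound, $Av\le rv$ with probability at least $1-Ne^{-2s^2/N}$. In that
case the non-negative matrix $[a_{ij}v_j/v_i]$, which is similar to $A$, has all
row sums at most $r$. Hence $\lambda_1(A)\le r$.
\end{proof}

\smallskip
The second lemma is deterministic and follows the discretization argument of
\cite{avella}.

\begin{lemma}[Discretization]\label{lem:cells}
If $W$ is piecewise Lipschitz and \eqref{eq:large} holds, then:
$$
\|P\|_2/N\le\vertiii{T_W}+\phi(N)-\sqrt{\ell/N}.
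$$
\end{lemma}
\smallskip
\begin{proof}
Consider the cells $C_i:=((i-1)/N,i/N]$ and the kernel $W_P$ that equals
$p_{ij}$ on $C_i\times C_j$. On functions that are constant on each cell,
$T_{W_P}$ acts as the matrix $P/N$. By \eqref{eq:HS},
$$
\|P\|_2/N\le\vertiii{T_{W_P}}\le\vertiii{T_W}+\|W_P-W\|_{L^2}.
$$
All but at most $K+1$ cells avoid the points $\alpha_1,\ldots,\alpha_{K+1}$, and
each cell that avoids them lies in a single $I_k$. On a product of two such
cells, $|W_P-W|\le2L/N$. The rest of the square has area at most $2(K+1)/N$, and
there $|W_P-W|\le1$. Since $N\ge2K$ and $\ell>2$,
\begin{align*}
\|W_P-W\|_{L^2}^2&\le\frac{4L^2+2KN}{N^2}+\frac2N\\
&\le\frac{4(L^2-K^2+KN)}{N^2}+\frac{\ell}{N}.
\end{align*}
As $\sqrt{a+b}\le\sqrt a+\sqrt b$, the square root of the last expression is at
most $\phi(N)-\sqrt{\ell/N}$.
\end{proof}

\section{SIS Epidemics}

In the SIS model on a graph $G$, the infected fraction $x_i$ at node $i$ obeys
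$$
\dot x_i=-\delta_Nx_i+\beta_N(1-x_i)\sum_{j=1}^Na_{ij}x_j .
$$
As in \cite[Theorem~1]{vfg}, from now on the recovery and infection rates are
$\delta_N=\bar\delta$ and $\beta_N=\bar\beta/N$, with $\bar\delta,\bar\beta>0$.
The linearization at the disease-free state $x=0$ is then $\dot x=\mathcal Ax$,
where $\mathcal A:=\bar\beta A/N-\bar\delta I$. Writing $\mu_i:=\lambda_i(A)/N$,
the decay rates of its modes are $\bar\delta-\bar\beta\mu_i$.

\subsection{Stability of SIS Epidemics}

We introduce the two margins
$$
g:=\bar\delta-\bar\beta\vertiii{T_W},\qquad g_N:=g-\bar\beta\phi(N).
$$
The stability condition of \cite{vfg}, namely
$\delta_N>N\beta_N(\vertiii{T_W}+\phi(N))$, says exactly that $g_N>0$.

\begin{prop}[Stability margin]\label{prop:margin}
Suppose that $G$ is sampled from a piecewise Lipschitz graphon $W$ and that
\eqref{eq:large} holds. With probability at least $1-\nu$:
\begin{equation}\label{eq:event}
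\bar\delta-\bar\beta\mu_i\ge g_N\qquad\text{for all }i=1,\ldots,N.
\end{equation}
\end{prop}
\smallskip
\begin{proof}
Take $s=\sqrt{N\ell}$ in Lemma~\ref{lem:katz}. Outside an event of probability
at most $Ne^{-2\ell}=\nu^2/(4N)\le\nu$, we have
$$
\mu_i\le\mu_1\le\|P\|_2/N+\sqrt{\ell/N}\le\vertiii{T_W}+\phi(N),
$$
where the last step is Lemma~\ref{lem:cells}.
\end{proof}

\subsection{The Noise Index and Its Approximation}

Consider $\dot x=\mathcal Ax+n$ with a given initial state, where $n$ is a
zero-mean white noise of intensity $\sigma^2I$. The noise index of \cite{vfg} is
$$
\JG:=\lim_{t\to\infty}\frac1N\,\mathbb{E}\left[\|x(t)\|_2^2\right].
$$
For completeness, we derive its spectral expression \cite[Proposition~2]{vfg} by
the classical modal computation.

\begin{prop}[Spectral formula]\label{prop:index}
If $\bar\delta-\bar\beta\mu_1>0$, then:
$$
\JG=\frac{\sigma^2}{2N}\sum_{i=1}^N\frac1{\bar\delta-\bar\beta\mu_i}.
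$$
\end{prop}
\smallskip
\begin{proof}
In an orthonormal eigenbasis of $A$, the coordinates of $x$ satisfy
$\dot z_i=-\gamma_iz_i+\tilde n_i$, where
$\gamma_i=\bar\delta-\bar\beta\mu_i>0$ and $\tilde n_i$ is a zero-mean white
noise of intensity $\sigma^2$. Thus
$$
\mathbb{E}[z_i(t)^2]=e^{-2\gamma_it}z_i(0)^2
+\sigma^2\int_0^te^{-2\gamma_i\tau}d\tau ,
$$
which tends to $\sigma^2/(2\gamma_i)$. It remains to average over $i$.
\end{proof}

\smallskip
If $W$ has rank $M\le N$, let $\theta\in\mathbb{R}^N$ list the $M$ nonzero
eigenvalues of $T_W$ and $N-M$ zeros, in any order. The graphon counterpart of
the index is
$$
\JW:=\frac{\sigma^2}{2N}\sum_{i=1}^N\frac1{\bar\delta-\bar\beta\theta_i},
$$
and the approximation error is $\Dn:=|\JG-\JW|$. We can now prove the main
result, in which \eqref{eq:original} is precisely the bound of
\cite[Theorem~1]{vfg}.

\begin{theorem}[Graphon approximation]\label{thm:main}
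Suppose that $W$ is a piecewise Lipschitz graphon of finite rank $M$, and that
$G$ is sampled from $W$ with $N\ge M$ nodes. Assume \eqref{eq:large},
$\delta_N=\bar\delta$, $\beta_N=\bar\beta/N$ and $g_N>0$. With probability at
least $1-\nu$, the linearized epidemic is stable and:
\begin{align}
\Dn&\le\frac{\sigma^2\bar\beta}{\sqrt N\,g_N\,g}\label{eq:simple}\\
&\le\frac{\sigma^2\bar\beta
\sqrt{\sqrt{N\ell}+\sqrt{L^2-K^2+KN}}}
{\sqrt[4]{2}\,N^{3/4}\,g_N\,g}.\label{eq:original}
\end{align}
\end{theorem}
\smallskip
\begin{proof}
We work on the event \eqref{eq:event}, on which the system is stable and
Proposition~\ref{prop:index} applies. Since $\theta_i\le\vertiii{T_W}$, we also
have $\bar\delta-\bar\beta\theta_i\ge g>0$. Both spectra lie in the unit ball:
\begin{equation}\label{eq:ball}
\|\mu\|_2^2=\frac1{N^2}\sum_{i,j}a_{ij}^2\le1,\quad
\|\theta\|_2^2=\|W\|_{L^2}^2\le1 .
\end{equation}
By Cauchy-Schwarz, $\sum_i|\mu_i-\theta_i|\le2\sqrt N$. Therefore
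\begin{align}
\Dn&=\frac{\sigma^2\bar\beta}{2N}\left|\sum_{i=1}^N
\frac{\mu_i-\theta_i}
{(\bar\delta-\bar\beta\mu_i)(\bar\delta-\bar\beta\theta_i)}\right|
\label{eq:diff}\\
&\le\frac{\sigma^2\bar\beta}{2N}\cdot\frac{2\sqrt N}{g_N\,g},\nonumber
\end{align}
which is \eqref{eq:simple}. Finally, \eqref{eq:original} holds because $\ell>2$,
so that the outer square root in its numerator is at least $\sqrt[4]{2N}$.
\end{proof}

\smallskip
The proof in \cite{vfg} also starts from identity \eqref{eq:diff}. It then uses
the Wielandt-Hoffman inequality, the cut norm and the sampling estimate to bound
$\|\mu-\theta\|_2$ by $\sqrt[4]{2N}\sqrt{\phi(N)}$. This number is at least
$\sqrt[4]{8\ell}>2$, which explains why nothing is lost by using \eqref{eq:ball}
instead.

The next statement is not needed for Theorem~\ref{thm:main}. It shows that one
more elementary fact, $\operatorname{tr}A=0$, improves the order of the error.

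\begin{prop}[Error of order $1/N$]\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least
$1-\nu$:
$$
\Dn\le\frac{\sigma^2\bar\beta}{2N\bar\delta^2}
\left(\sqrt M+\frac{\bar\beta}{g_N}\right).
$$
\end{prop}
\smallskip
\begin{proof}
We work again on the event \eqref{eq:event}. For $y<\bar\delta/\bar\beta$, let
$h(y):=\bar\beta y^2/(\bar\delta-\bar\beta y)$, so that
$$
\frac1{\bar\delta-\bar\beta y}
=\frac1{\bar\delta}+\frac{\bar\beta}{\bar\delta^2}\bigl(y+h(y)\bigr).
$$
Since $\sum_i\mu_i=0$, this gives
$$
\Dn=\frac{\sigma^2\bar\beta}{2N\bar\delta^2}
\Bigl|\sum_ih(\mu_i)-\sum_ih(\theta_i)-\sum_i\theta_i\Bigr| .
$$
By \eqref{eq:ball} and $g\ge g_N$, the first two sums both lie in
$[0,\bar\beta/g_N]$. The third has at most $M$ nonzero terms, so its absolute
value is at most $\sqrt M\,\|\theta\|_2\le\sqrt M$.
\end{proof}

\begin{remark}[Asymptotics for $N\to\infty$]\label{rem:asymptotics}
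Fix a piecewise Lipschitz graphon of finite rank and constants
$\bar\beta,\bar\delta$ with $g>0$, and take $\nu=N^{-2}$. Then $\phi(N)\to0$ and
$g_N\to g$, so Proposition~\ref{prop:rate} applies to all sufficiently large
$N$. By the Borel-Cantelli Lemma, $\Dn=O(1/N)$ almost surely. The rate obtained
in \cite[Remark~1]{vfg} is $O((\log N)^{1/4}N^{-1/2})$.
\end{remark}

\section{An Exact Example}

Let $W\equiv1$, for which $K=L=0$ and $M=1$. Take $\sigma>0$ and
$g=\bar\delta-\bar\beta>0$. The sampled graph is complete, so that
$\theta=(1,0,\ldots,0)^T$ and $\mu=\theta-\one/N$. Identity \eqref{eq:diff}
becomes
$$
\Dn=\frac{\sigma^2\bar\beta}{2N^2}\left[\frac1{g(g+\bar\beta/N)}
+\frac{N-1}{\bar\delta(\bar\delta+\bar\beta/N)}\right].
$$
Hence $N\Dn\to\sigma^2\bar\beta/(2\bar\delta^2)>0$. The order $1/N$ in
Remark~\ref{rem:asymptotics} therefore cannot be improved for this class of
graphons.

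\section{Conclusion}

For piecewise Lipschitz graphons of finite rank, and under the scaling and the
stability condition of \cite{vfg}, the approximation theorem follows from a
positive test vector, a count of cells and the Cauchy-Schwarz inequality. Of the
three size conditions in \cite{vfg}, only a consequence of the first is used,
and the graph need not be connected.

Randomness and the regularity of the graphon enter only through the stability
margin of Proposition~\ref{prop:margin}. That estimate is one-sided and does not
recover the operator norm bound of \cite{avella}, which the noise index turns
out not to require. A natural next step is to try the same test vector on sparse
graphs, with a variance-sensitive scalar inequality in place of Hoeffding's.

\end{document}
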